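# Dimension-Free Convergence Bounds for the Minimum Norm Point Algorithm over a Polytope Cut by k Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Liu and Zhang extended Wolfe's minimum-norm point algorithm to a polytope cut by $k$ hyperplanes. We estimate how many corrals their algorithm visits before the squared norm is within $\varepsilon$ of its minimum. We assume that the points lie in the unit ball, that a Slater condition holds with radius $\rho$, and that a most violating point is always inserted. For fixed $k$ and $\rho$, the number of corrals is at most $\varepsilon^{-k-o(1)}$ if $k\ge5$ and at most $\varepsilon^{-k-1-o(1)}$ if $k\le4$. These bounds allow degeneracy and depend neither on the dimension nor on the number of points. For every $k\ge1$ we give degenerate instances with $\rho=1/(4\sqrt k)$ that require $\Omega(\varepsilon^{-k})$ corrals. Hence the exponent $k$ is best possible for $k\ge5$.

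## 1. Introduction

P. Wolfe's algorithm [12] finds the point nearest to the origin in the convex hull $\mathrm C(P)$ of a finite set $P\subset\mathbf R^n$. S. Fujishige, H. Sato and P. Zhan [6] added one linear equation to the problem. S. Fujishige, X. Liu and X. Zhang [5] added $k$ equations and gave a finite algorithm for

$$\textbf{(P)}\qquad\text{Minimize }\|x\|\quad\text{subject to}\quad x\in\mathrm C(P)\cap V,$$

where $V$ is a linear subspace of codimension $k$.

For $k=0$, D. Chakrabarty, P. Jain and P. Kothari [2] proved a convergence rate of order $1/t$ on every polytope. We ask what the $k$ hyperplanes do to this rate. The argument of [2] does not carry over, because the direction toward a new point is usually infeasible, and a large violation may produce an arbitrarily small decrease of the norm.

We show that there is still a rate independent of $n$ and $|P|$, and we determine its exponent for $k\ge5$. Suppose that $P$ lies in the unit ball, that a Slater condition holds with a fixed radius, and that most violating points are inserted. Then accuracy $\varepsilon$ is reached within $\varepsilon^{-k-o(1)}$ corrals for $k\ge5$, and within $\varepsilon^{-k-1-o(1)}$ corrals for $k\le4$ (Theorem 4.9). For every $k\ge1$, degenerate instances of dimension $O(1/\varepsilon)$ require $\Omega(\varepsilon^{-k})$ corrals (Theorem 5.4). In particular, two hyperplanes already destroy the rate $1/t$. For $k\le4$ a gap of one remains between the exponents.

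Other results on Wolfe's algorithm include the linear rate of S. Lacoste-Julien and M. Jaggi [8], which depends on the shape of the polytope. Lower bounds for exact solution are due to J. A. De Loera, J. Haddock and L. Rademacher [3] and to Y. Disser and N. Mosis [4].

In dual form, the algorithm of [5] is a cutting-plane method that discards cuts. D. M. Topkis [11] and S. Zhou, S. Gupta and M. Udell [13] obtained rates for such methods under strong convexity, which fails here in the $k$ multiplier directions. The packing argument for Kelley's method (see G. Lan [9]) needs all cuts to be kept. The simplex bound of T. Kitahara and S. Mizuno [7] depends on the smallest positive weight. We borrow the idea of factoring out the points that are never exchanged from the convergence theory of exchange methods (see C. Carasso [1]).

Section 2 recalls the algorithm. Section 3 treats corrals with large multipliers. Section 4 proves the upper bound, and Section 5 constructs the slow instances.

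## 2. Problem Description and Preliminaries

### 2.1. Definitions and the Algorithm

We write $(\cdot,\cdot)$ for the inner product, $\mathrm A(Q)$ for the affine hull of $Q$, and $\pi$ for the orthogonal projection onto $V^\perp$. Let $k\ge1$. We assume:

**(A)** $P$ lies in the unit ball, and $\pi(\mathrm C(P))$ contains the ball of radius $\rho>0$ about $\mathbf 0$ in $V^\perp$.

Let $x^*$ solve (P). The *error* of a feasible point $x$ is $\|x\|^2-\|x^*\|^2$.

A *corral* is a pair $(Q,x)$ such that $Q\subseteq P$ is affinely independent, $x$ is the minimum-norm point of $\mathrm A(Q)\cap V$, and $x$ has positive weights on $Q$. A *multiplier* is a vector $\alpha\in V^\perp$ for which

$$\ell(p)=\|x\|^2-(x+\alpha,p)$$

vanishes on $Q$. A multiplier exists whenever $x$ is the minimum-norm point of $\mathrm A(Q)\cap V$ [5, Lemma 3.2]. The corral is *degenerate* if its multiplier is not unique.

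At a nondegenerate corral, the algorithm adds a point of $P$ maximizing $\ell$. At a degenerate corral, it calls Procedure Degenerate, which keeps $(Q,x)$ and maintains at most $k+1$ further points. The procedure takes the shortest multiplier whose $\ell$ also vanishes on these points, and adds a point with $\ell>0$. It may discard points that it added earlier, and it repeats until $x$ can be improved or is found optimal. Any point with $\ell>0$ is permitted there in [5]. *We always take a maximizer of $\ell$*, with arbitrary tie-breaking.

Minor cycles follow. The current point moves toward the minimum-norm point of $\mathrm A(Q)\cap V$ for the enlarged set $Q$. Points whose weights reach zero are deleted, and this is repeated until a corral is obtained.

Let $(Q_t,x_t)$, $t=0,1,\dots$, be the successive corrals. The initialization in [5] solves a problem in $V^\perp$ and gives $|Q_0|\le k+1$. We call the passage from time $t$ to time $t+1$ *cycle* $t$. At a nondegenerate corral this is a major cycle. We do not count separately the steps inside Procedure Degenerate. A reinserted point is regarded as a new copy.

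The upper bound uses the following properties of the algorithm of [5].

**(F1)** $\|x_{t+1}\|<\|x_t\|$.

**(F2)** The minor cycles start with at most $k+1$ added points. Each $p\in Q_{t+1}-Q_t$ maximizes over $P$ a function $\ell^p$ given by a multiplier at time $t$. This function also vanishes on the points of $Q_{t+1}-Q_t$ inserted before $p$.

**(F3)** In a cycle, $x$ follows a polygonal path with at most one more segment than the number of points deleted in the minor cycles. Each segment is directed toward the minimum-norm point of an affine set containing it, and does not pass that point.

From now on, "inserted in cycle $t$" refers to the points of $Q_{t+1}-Q_t$. Put $g^p=\ell^p(p)$.

For a multiplier $\alpha$ put $Y=(1+\|\alpha\|^2)^{1/2}$ and $\lambda=\ell/Y$. The symbols $\alpha_t,\ell_t,Y_t$ refer to the shortest multiplier at time $t$, and $Y^p,\lambda^p$ refer to the multiplier in (F2). Let $w_t(p)$ be the weight of $p$ in $x_t$, and put

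$$W_t(S)=\sum_{p\in Q_t-S}w_t(p).$$

### 2.2. Elementary Estimates

**Lemma 2.1:** *Every multiplier satisfies $|\lambda|\le2$ on $P$. If $Y\ge4/\rho$, then $\max_P\lambda\ge\rho/2$. If the error of $x$ exceeds $\varepsilon$, then $\max_P\lambda\ge\rho\varepsilon/8$.*

(Proof) The first claim follows from $\ell(p)=(x+\alpha,x-p)$. By (A), we have $\max_P\ell\ge\rho\|\alpha\|-1\ge\rho Y-2$, which gives the second. The third follows from the second if $Y\ge4/\rho$, and otherwise from $\ell(x^*)=(x,x-x^*)\ge\varepsilon/2$. □

Define

$$D(s,t)=\|x_s\|^2-\|x_t\|^2,\qquad d(s,t)=\tfrac12\bigl(D(s,t)+\|x_s-x_t\|^2\bigr).$$

**Lemma 2.2:** *For every multiplier at time $s$ and every $t$, we have $\ell(x_t)=d(s,t)$. For $s\le u\le t$,*

$$D(s,t)\le2d(s,t),\qquad d(s,t)\le2d(s,u)+2d(u,t).\tag{2.1}$$

*Any $m$ segments of the path between times $s$ and $t$ have total length at most $(mD(s,t))^{1/2}$. If these are all the segments, then $d(s,t)\le mD(s,t)$.*

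(Proof) The identity and (2.1) follow from the definitions. By (F3), a segment from $z$ to $z'$ satisfies $\|z-z'\|^2\le\|z\|^2-\|z'\|^2$. Now apply the Cauchy–Schwarz inequality. □

**Lemma 2.3:** *Let $G$ and $E$ be $q\times q$ matrices with entries bounded in absolute value by $a$ and $b$, respectively, where $0<b\le a$. If $G$ has rank at most $\kappa$, then $|\det(G+E)|\le2^qq!\,a^\kappa b^{q-\kappa}$.*

(Proof) Expand by linearity in the rows. Terms with more than $\kappa$ rows from $G$ vanish. □

## 3. Large Multipliers

Assumption (A) does not bound the multipliers of the intermediate corrals. For a constant $\Lambda\ge4/\rho$, call time $t$ and cycle $t$ *wild* if $Y_t>\Lambda$, and *tame* otherwise. In this section, constants depend only on $k$ and $\rho$.

**Lemma 3.1:** *If $\Lambda$ is sufficiently large, the following hold.*

(a) *A corral contains at most $k$ points inserted in wild cycles.*

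(b) *If $S\subseteq Q_t$ and $|Q_t-S|\le k$ throughout an interval of wild times, then the length of the interval is bounded by a constant.*

(Proof) A point $p$ inserted in a wild cycle has $Y^p>\Lambda$. Hence $\lambda^p(p)\ge\rho/2$, and on $P$ the function $\lambda^p$ is within $2/\Lambda$ of $(\beta,\cdot)$ for some $\beta$ in the unit ball of $V^\perp$.

For $k+1$ such points of one corral, listed in order of insertion, the matrix $(\lambda^{p_i}(p_j))$ is triangular. Its determinant is at least $(\rho/2)^{k+1}$, and it is $O(1/\Lambda)$ by Lemma 2.3. This proves (a).

For (b), we bound the number of times in the interval when $|Q_t-S|\le r$, by induction on $r=0,\dots,k$. By (F1), the equality $Q_t=S$ can hold only at the first time $a$ of the interval. This settles $r=0$.

Let $L$ be the bound for $r-1$. A point outside $S$ then belongs to at most $L$ corrals of the interval. So for $t\ge a+L$, the points $p_1,\dots,p_q$ of $Q_t-S$, in order of insertion, were inserted in the last $L$ cycles. They satisfy

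$$\lambda^{p_i}(x_t)\ge\frac\rho2w_t(p_i)-2\sum_{j>i}w_t(p_j).$$

By back substitution, $W_t:=W_t(S)>0$ is at most a constant times some $\lambda^{p_i}(x_t)$. Denote that function by $\lambda_{[t]}$, its normalizing factor by $Y_{[t]}$, and its cycle by $s(t)$. The path from $s(t)$ to $t$ has boundedly many segments. Hence Lemma 2.2 gives a constant $K\ge1$, independent of $\Lambda$, such that

$$W_t\le K\lambda_{[t]}(x_t),\qquad Y_{[t]}W_t\le KD(s(t),t).\tag{3.1}$$

Put $\zeta=1/(65K^3)$ and require $\Lambda\ge8/\zeta$. If the interval is longer than a suitable constant, the pigeonhole principle in the unit ball of $V^\perp$ gives times $t'\ge a+L$ and $t\ge t'+2L$ with $|\lambda_{[t']}-\lambda_{[t]}|\le\zeta$ on $P$. Put $e=s(t')$, $u=s(t)$ and $v=s(u)$, so that $e<v<u<t$.

Both functions vanish on $S$, and $\lambda_{[t]}$ vanishes on $Q_u$. Thus $\lambda_{[t']}(x_u)\le\zeta W_u$ and $\lambda_{[t']}(x_t)\ge W_t/(2K)$. Also, $D(v,t)\le2d(v,t)\le4Y_{[u]}W_t$. With (3.1) at time $u$, these inequalities give

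$$\frac{d(e,u)}{d(e,t)}\le2K\zeta\frac{W_u}{W_t}\le8K^2\zeta\frac{D(v,u)}{D(v,t)}.$$

On the other hand, $d(e,u)\ge D(v,u)/2$ and $d(u,t)\le2Y_{[t]}W_t\le2KD(u,t)$. By (2.1),

$$\frac{d(e,t)}{d(e,u)}\le2+8K\frac{D(u,t)}{D(v,u)}\le8K\frac{D(v,t)}{D(v,u)}.$$

Multiplying gives $1\le64K^3\zeta$, a contradiction. □

Fix such a $\Lambda$. Cutting an interval of times at its tame times divides its cycles into *stages*.

**Lemma 3.2:** *A stage that deletes $e$ points of its initial corral has $O(e+1)$ cycles and segments. A corral contains at most $2k+1$ points inserted in one stage.*

(Proof) Let the stage start at time $a$. Its first cycle inserts at most $k+1$ points, and its other cycles are wild. The second claim therefore follows from Lemma 3.1(a).

The set $S=Q_{a+1}\cap Q_t$ changes at most $e+k+1$ times in the stage, and Lemma 3.1(b) applies between changes. This bounds the number of cycles. The bound on segments follows from (F2) and (F3). □

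## 4. The Upper Bound

Fix $\gamma>0$. The letter $C$ denotes constants depending only on $k,\rho,\gamma$. We assume $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is sufficiently small in terms of these parameters.

Consider an interval $I$ of times at which the error exceeds $\varepsilon$. Let its first corral have $N$ points, and let $\Pi\ge\varepsilon$ be an upper bound on the decrease of $\|x\|^2$ over $I$. Put

$$\delta=\rho\varepsilon/8,\qquad\tau=\delta^{1+\gamma},\qquad X=\Pi/\tau^2.$$

Every point inserted in $I$ satisfies $\lambda^p(p)\ge\delta$. The notation $\tilde O$ suppresses a factor $C\log^C(1/\delta)$.

### 4.1. Windows

We first remove the dependence on the dimension. Call a stage of $I$ *long* if its path has length greater than $\tau$. A point is *big* if it belongs to the first corral or is inserted in a long stage, and *small* otherwise. Put $r=\lceil k+k/\gamma\rceil$.

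**Lemma 4.1:** *At a tame time, the corral contains at most $r$ small points.*

(Proof) Suppose that it contains $q=r+1$ small points $p_1,\dots,p_q$, in order of insertion. The stage inserting $p_i$ ends at a tame time $\sigma_i$. The function $(\ell^{p_i}-\ell_{\sigma_i})/Y^{p_i}$ vanishes at $p_j$ for $j<i$ and is at least $\delta$ at $p_i$. On $P$ it is within $3\tau$ of $(\beta_i,\cdot)$, where $\beta_i\in V^\perp$ and $\|\beta_i\|\le1+\Lambda$.

Lemma 2.3 gives $\delta^q\le C\tau^{q-k}$. This is false for small $\delta$, since $(1+\gamma)(q-k)>q$. □

Remove the first stage, the last stage, the long stages, and the stages that delete a big point. The maximal runs of remaining stages are called *windows*.

In a window, the set of big points of the corral is fixed. Each stage has tame endpoints and at most $C$ cycles and segments. Each corral contains at most $C$ small points.

**Lemma 4.2:** *There are at most $C(X+N)$ windows and at most $C(X+N)$ cycles outside windows. Every corral of $I$ has at most $(\sqrt N+C\sqrt X)^2$ points.*

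(Proof) Let $M$ be the number of long stages. At most $N+(2k+1)M$ big points occur at endpoints of stages. By Lemmas 3.2 and 4.1, the removed stages have at most $C(M+N)$ cycles and segments in total.

Lemma 2.2 gives $M^2\tau^2\le C(M+N)\Pi$, so $M\le C(X+\sqrt{XN})$. Finally, a corral has at most $N+C(M+1)$ points, and $X\ge1$. □

### 4.2. Counting by Relative Progress

Weights within a window can be arbitrarily small. The next lemma shows that the progress nevertheless passes through few scales.

**Lemma 4.3:** *Let $b$ be a tame time in a window. The numbers $D(b,t)$, for tame times $t>b$ in that window, lie in at most $C\log(1/\delta)$ intervals of the form $[2^j,2^{j+1})$.*

(Proof) The set $S=Q_b\cap Q_t$ takes at most $r+1$ values. We fix one of them and consider only the corresponding times $t$. Write $W_t=W_t(S)$.

Let $p_1,\dots,p_q$ be the points of $Q_t-S$ in order of insertion. Suppose that $p_i$ is inserted in cycle $s_i$, in a stage ending at $\sigma_i$. Then

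$$\delta w_t(p_i)-2\sum_{j>i}w_t(p_j)\le d(s_i,t)\le2d(s_i,\sigma_i)+2d(\sigma_i,t)\le CD(b,t)+4\Lambda\sum_{j>i}w_t(p_j).$$

Use back substitution and the inequality $D(b,t)\le2\ell_b(x_t)$. With $\eta=\delta^r/C$, we obtain

$$\eta W_t\le D(b,t)\le4\Lambda W_t.\tag{4.1}$$

It therefore suffices to show that $W_t$ is always within a factor $C/\eta$ of one of $k+2$ fixed numbers. We may assume $S\ne\emptyset$, since otherwise $W_t=1$.

Let $u$ minimize $W_u$ among the times considered. Suppose that $W_t\ge16\Lambda W_u/\eta$, and put $\Delta=x_t-x_u$. By (4.1),

$$\|\Delta\|^2=2\ell_t(x_u)+D(b,t)-D(b,u)\ge\eta W_t-8\Lambda W_u\ge\eta W_t/2.\tag{4.2}$$

Let $H$ be the orthogonal projection onto the direction space of $\mathrm A(S)$. Put $\beta=\alpha_t-\alpha_u$ and $z=\Delta-H\Delta$. Then $\|\beta\|\le2\Lambda$ and $\|z\|\le2W_t+2W_u\le4W_t$.

Both $\ell_t$ and $\ell_u$ vanish on $S$, so $H\Delta=-H\beta$. Since $\pi\Delta=0$, we get $\pi H\beta=\pi z$. The operator $\pi H$ on $V^\perp$ is positive semidefinite. Expanding $\|H\beta\|^2=(\beta,\pi H\beta)$ in its eigenvectors gives

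$$\|\Delta\|^2\le16W_t^2+\sum_\nu\min\{4\Lambda^2\nu,\ 16W_t^2/\nu\},$$

where $\nu$ runs over its at most $k$ positive eigenvalues. By (4.2), one term is at least $\eta W_t/(2k+2)$. Thus $W_t$ is within a factor $C/\eta$ of $1$ or of an eigenvalue. At all other times it is within such a factor of $W_u$. □

For an interval $B$ made of stages of a window, let $D(B)$ be the decrease of $\|x\|^2$ over $B$. Define

$$g(B)=\min\bigl(\{1\}\cup\{g^p\mid p\text{ is inserted in }B\}\bigr),\qquad\Theta(B)=D(B)/g(B).$$

Note that $\delta\le g(B)\le1$.

**Lemma 4.4:** *Fix a window, a set $S$ and a number $K\ge1$. Consider nonoverlapping intervals $B$ made of stages of the window. Suppose that for each $B$ there are times $s\in B$ and $t\ge s$ in the window such that*

$$S\subseteq Q_s\cap Q_t,\qquad W_t(S)\le K\Theta(B).$$

*Then there are at most $CK\log^2(1/\delta)$ of these intervals.*

(Proof) Discard the first and last intervals. Throughout the others, $S$ is contained in the corral. Divide them into $O(\log(1/\delta))$ classes of the form $g\le g(B)<2g$. Let $B_1,B_2,\dots$ be one class in order of time, and write $B_i=[a_i,b_i]$.

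At some time $s'\in B_1$ there is a multiplier with $\max_P\ell\le Cg$. Indeed, use the insertion defining $g(B_1)$, or use $\ell_{b_1}$ if $g(B_1)=1$. For $i\ge2$, let $t$ be the time associated with $B_i$. Then

$$D(b_1,a_i)\le D(s',t)\le2\ell(x_t)\le CgW_t(S)\le CKD(B_i).$$

Hence $D(b_1,b_i)\ge(1+1/(CK))D(b_1,b_{i-1})$. By Lemma 4.3, the class has at most $CK\log(1/\delta)$ members. □

### 4.3. Flat Corrals

Put $L=\lceil\log^4(1/\delta)\rceil$. Cut each window into *blocks* of $L$ stages, allowing a shorter last block. A block of exactly $L$ stages is *full*.

**Lemma 4.5:** *Every full block $B$ contains a cycle $t$ of one of the following kinds.*

(i) *The corral $(Q_t,x_t)$ is degenerate, or $Q_t\subseteq Q_{t+1}$.*

(ii) *Cycles $t-1$ and $t$ lie in $B$, start at nondegenerate corrals, and each exchange one point. The point inserted in cycle $t-1$ and the point deleted in cycle $t$ are distinct. Both were inserted in $B$, and each has weight at most $L^2\Theta(B)$ in $x_t$.*

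(Proof) Suppose that neither kind occurs, and let $B$ start at time $a$. Every cycle inserts one point and deletes at least one. So at most $r$ cycles delete several points, and at most $r$ delete a point of $Q_a$. Hence there is a run of at least $L/C$ cycles, each exchanging one point and deleting no point of $Q_a$. Let this run end at time $b$.

Call a cycle of the run, other than the first, a *turn* if it keeps the point inserted in the preceding cycle. Between turns, $S=Q_{t-1}\cap Q_t$ is constant. Moreover, $W_t(S)=d(t-1,t)/g^p$, where $p$ is the point inserted in cycle $t-1$. Apply Lemma 4.4 to single stages with $K=C$. It shows that at most $C\log^2(1/\delta)$ consecutive cycles of the run are not turns.

We now count the turns. Let $p_s$ be the point inserted in cycle $s$, and define the vectors

$$c(p)=\bigl(\ell_s(p)/\ell_s(p_s)\bigr)_{a\le s<b}.$$

At a time $t$ of the run, the points of $Q_t\cap Q_a$ have $c(p)=0$. By Lemma 2.2,

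$$\Bigl\|\sum_{p\in Q_t-Q_a}w_t(p)c(p)\Bigr\|\le CL^{3/2}\Theta(B)\le\tfrac12L^2\Theta(B).\tag{4.3}$$

Let $\Psi_t$ be the volume of the parallelepiped spanned by the vectors $c(p)$ with $p\in(Q_{t-1}\cap Q_t)-Q_a$. These vectors have a triangular minor with unit diagonal, so $1\le\Psi_t\le(L/\delta)^C$. The volume changes only at turns.

At a turn $t$ that deletes $z$, let $h(p)$ be the distance from $c(p)$ to the span of the other vectors belonging to $Q_t-Q_a$. Then

$$\Psi_t\,h(p_{t-1})=\Psi_{t+1}\,h(z).$$

Coordinate $t-1$ shows that $h(p_{t-1})\ge1$. By (4.3), every $p\in Q_t-Q_a$ satisfies $w_t(p)h(p)\le L^2\Theta(B)/2$. Thus $p_{t-1}$ meets the weight bound in (ii). Since (ii) fails, $z$ does not meet it, and so $h(z)<1/2$.

Therefore $\Psi$ at least doubles at each turn, and there are at most $C\log(1/\delta)$ turns. It follows that $L\le C\log^3(1/\delta)$, a contradiction. □

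In case (ii), we call the two specified points *light*. In all other situations there are no light points. For a fixed time $t$, put

$$\hat p=\bigl(\|x_t\|^2-(x_t,p),\ \pi p\bigr)\in\mathbf R\times V^\perp.$$

A multiplier $\alpha$ at any time $s$ satisfies

$$\bigl|\ell(p)-((1,-\alpha),\hat p)\bigr|\le3\|x_s-x_t\|\qquad(p\in P).\tag{4.4}$$

In particular, the vectors $\hat p$ with $p\in Q_t$ always lie in a subspace of dimension $k$.

**Lemma 4.6:** *Let $B$ and $t$ be as in Lemma 4.5, and suppose that $D(B)<\delta^6$. For the points $p\in Q_t$ that are not light, the vectors $\hat p$ lie within $C\delta$ of one subspace. Its dimension is $k-1$ in case* (i) *and $k-2$ in case* (ii).

(Proof) Write $n_s=(1,-\alpha_s)/Y_s$, a unit vector. If the corral is degenerate, some unit vector $\beta\in V^\perp$ is orthogonal to $Q_t$. It is also orthogonal to the shortest multiplier $\alpha_t$. The orthonormal vectors $n_t$ and $(0,\beta)$ then annihilate all the $\hat p$.

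In case (ii), Lemma 2.2 gives $\|x_{t\pm1}-x_t\|\le C\delta^3$. By (4.4), the vectors in question have inner products $O(\delta^3)$ with each of $n_{t-1},n_t,n_{t+1}$.

Let $\nu=\|c_1n_{t-1}+c_2n_t+c_3n_{t+1}\|$, where $\max_i|c_i|=1$. Evaluation at the points inserted in cycles $t-1$ and $t$ gives

$$\delta|c_1|\le C(\nu+\delta^3),\qquad\delta|c_2|\le C(\nu+\delta^3+|c_1|).$$

Also, $|c_3|\le\nu+|c_1|+|c_2|$. Hence $\nu\ge\delta^2/C$. The projection of each $\hat p$ onto the three-dimensional span therefore has norm at most $C\delta$.

If the corral is nondegenerate and $Q_t\subseteq Q_{t+1}$, the same argument applies to $n_t$ and $n_{t+1}$ alone. □

### 4.4. The Number of Cycles

Fix a time $t$ in a block $B$, either as in Lemma 4.6 or arbitrarily. Let $\kappa$ be the dimension given by that lemma, or let $\kappa=k$ for an arbitrary time. Put $\omega=L^2\Theta(B)$ if there are light points, and $\omega=0$ otherwise.

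Let $S_0$ consist of the points of $Q_t$ present at the start of the window. Let $p_1,\dots,p_q$ be the other points of $Q_t$ that are not light, in order of insertion. Thus $q\le C$. Put $S_j=S_0\cup\{p_1,\dots,p_j\}$.

Suppose that $p_i$ is inserted in cycle $s_i$, in block $B_i$. Let $\sigma_i$ be the earlier of $t$ and the end of the stage containing cycle $s_i$. Let $j_0$ be the largest $i$ with $\|x_{\sigma_i}-x_t\|>\delta$, or $0$ if there is none.

A function $R$ on $Q_t$ is *admissible* if it vanishes on $S_0$ and there is a vector $v$ such that

$$\|v\|\le\Lambda/\delta,\qquad|R(p)-(v,\hat p)|\le6\quad(p\in Q_t).$$

Write $\langle R\rangle=\sum_pw_t(p)R(p)$.

Let $U_j$ be the largest absolute determinant of a square matrix whose rows are admissible functions evaluated at points among $p_1,\dots,p_j$. We include the empty determinant, which equals $1$. By Lemma 2.3,

$$1=U_0\le U_1\le\dots\le U_q\le C\delta^{-\kappa}.\tag{4.5}$$

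**Lemma 4.7:** *If $j_0\le j\le q$ and an admissible function $R$ vanishes on $S_j$, then*

$$U_j|\langle R\rangle|\le C\max\bigl(\{U_i\Theta(B_i)\mid j<i\le q\}\cup\{U_q\omega/\delta\}\bigr).$$

(Proof) For $i>j_0$, put $F_i=\ell^{p_i}/g^{p_i}$ and $G_i=\ell_{\sigma_i}/g^{p_i}$. Both are admissible by (4.4). Here we use that $\|x_{s_i}-x_t\|\le\tau+\delta\le2\delta$, and that either $\sigma_i$ is tame or $G_i$ vanishes on $Q_t$.

The function $F_i$ vanishes on $S_{i-1}$ and equals $1$ at $p_i$. The function $G_i$ vanishes on $S_i$. By Lemma 2.2,

$$0\le\langle F_i\rangle\le C\Theta(B_i)+2\langle G_i\rangle.\tag{4.6}$$

On $S_q$ we can write $R=\sum_{i>j}h_iF_i$. The coefficient $h_i$ is the determinant of the rows $F_{j+1},\dots,F_{i-1},R$ evaluated at $p_{j+1},\dots,p_i$. These rows vanish on $S_j$. Appending them to a matrix attaining $U_j$ gives a block triangular matrix, so $U_j|h_i|\le U_i$.

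Admissible functions are $O(1/\delta)$ at the light points. Consequently,

$$U_j|\langle R\rangle|\le\sum_{i>j}U_i\langle F_i\rangle+CU_q\omega/\delta.$$

Now use (4.6) and downward induction on $j$, applied to the functions $G_i$. □

**Lemma 4.8:** *The interval $I$ has $\tilde O((X+N)\delta^{-k})$ cycles. If $k\ge5$, it has $\tilde O((X+N)\delta^{1-k})$ cycles.*

(Proof) By Lemma 4.2 it suffices to count the full blocks. For the first bound, choose any time $t$ in each full block $B$. For the second, note that at most $\Pi\delta^{-6}\le X\delta^{-4}$ blocks have $D(B)\ge\delta^6$. In each other full block, choose $t$ by Lemma 4.5.

We describe $B$ by a short record, obtained by repeated use of Lemma 4.7 starting at $j=j_0$. At each step, take for $R$ the indicator function of $Q_t-S_j$, so that $\langle R\rangle=W_t(S_j)$. There is one exception. If $j_0>0$, then at the first step take

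$$R=\ell_{\sigma_{j_0}}/\|x_{\sigma_{j_0}}-x_t\|.$$

This function is admissible by (4.4), and $\langle R\rangle>\delta/2$ by Lemma 2.2.

Each step has one of the following outcomes, where $K\ge1$ is a power of two.

1. For some $i>j$ we have $\langle R\rangle\le K\Theta(B_i)$ and $K\le CU_i/U_j$. Record $(K,B_i,S_i)$ and continue with $j=i$.
2. We have $\langle R\rangle\le K\Theta(B)$. Here $K\le CL^2U_q/(\delta U_j)$ if there are light points, and $K=1$ otherwise. Record $(K,B)$ and stop.

There are at most $C$ steps. By (4.5), the product of the recorded numbers $K$ is $O(\delta^{-k})$ for an arbitrary time. It is $\tilde O(\delta^{1-k})$ in both cases of Lemma 4.6. There are $\tilde O(1)$ possible sequences of these numbers. We fix one and count its records.

If $j_0=0$, there are at most $C(X+N)$ choices for the window and $S_0$. If $j_0>0$, the first recorded block satisfies $\Theta\ge\delta/(2K)$. The sum of $\Theta$ over all blocks is at most $\Pi/\delta$, so there are at most $2KX$ choices for this block.

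At every nonexceptional step, the window and $S_j$ are already known. Lemma 4.4 then leaves $\tilde O(K)$ choices for the recorded block.

Given $B_i$, there are at most $CL$ choices for $S_i$, since $S_i$ is a subset of a corral of $B_i$ containing all its big points. Multiplying these numbers of choices proves both bounds. □

**Theorem 4.9:** *Assume* (A), *and let the algorithm always insert a maximizer of $\ell$. For every $\gamma'>0$ there is $C=C(k,\rho,\gamma')$ such that, for $0<\varepsilon\le1$, the error is at most $\varepsilon$ after at most*

$$C\varepsilon^{-k-\gamma'}\ \text{ cycles if }k\ge5,\qquad C\varepsilon^{-k-1-\gamma'}\ \text{ cycles if }1\le k\le4.$$

(Proof) Take $\gamma=\gamma'/3$ and put $\varepsilon_j=2^{-j}\varepsilon_0$. Let $I_0$ consist of the times with error greater than $\varepsilon_0$, and use $\Pi=1$ for it. For $j\ge1$, let $I_j$ consist of the times with error in $(\varepsilon_j,\varepsilon_{j-1}]$, and use $\Pi=\varepsilon_j$. In each case, $X_j\le C\varepsilon_j^{-1-2\gamma}$.

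The cycle leaving an interval adds at most $k+1$ points. By Lemma 4.2, the size $N_j$ of the first corral of $I_j$ therefore satisfies

$$\sqrt{N_j}\le\sqrt{k+1}+C\sum_{i<j}\sqrt{X_i}.$$

Hence $N_j\le C\varepsilon_j^{-1-2\gamma}$. Sum the bounds of Lemma 4.8 up to the first $j$ with $\varepsilon_j\le\varepsilon$. □

## 5. The Lower Bound

The instance has order $1/\varepsilon$ rounds, each using a new direction of $V$. Within a round, the multiplier runs through $k-1$ nested loops of length of order $1/\varepsilon$. Notation from Section 4 is no longer in force.

### 5.1. The Instance

Let $0<\theta\le1/100$ be small in terms of $k$, and put $J=2\lfloor1/(20\theta)\rfloor$. We work in $\mathbf R\times\mathbf R^J\times\mathbf R^k$, where $V$ is the product of the first two factors.

We use the least-distance transformation of C. L. Lawson and R. J. Hanson [10]. A *cut* is an affine function

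$$c(y,z)=\beta_c-(v_c,y)-(a_c,z)\qquad(y\in\mathbf R^J,\ z\in\mathbf R^k).$$

Its point is $p_c=(1-\beta_c,v_c,a_c)$. The set $P$ consists of $p_0=(1,0,0)$ and the points of the following cuts:

$$\begin{aligned}
R(j,b,\gamma)&=(\theta+y_{j-1})/2-y_j-\gamma z_b,\\
L(b,b',\gamma)&=z_b-1-\gamma z_{b'}\qquad(b\ne b'),\\
E_0(b)&=z_b-1,\qquad E_1(b)=2(z_b-1-\theta),\qquad E_2(b)=-z_b-1.
\end{aligned}$$

Here $1\le j\le J$, $1\le b,b'\le k$, and $y_0$ denotes the constant $\theta$. The parameter $\gamma$ ranges over $0$ and the values in $(0,\theta]$ used by the moves below. There are finitely many such values by Lemma 5.1.

All points have norm less than $4$, and $\pi(P)$ contains the signed coordinate vectors. Hence $P/4$ satisfies (A) with $\rho=1/(4\sqrt k)$.

Let $Q$ consist of $p_0$ and the points of some cuts. Write a point of $\mathrm A(Q)\cap V$ with first coordinate $h>0$ as $x=(h,hy,0)$, and write the weight of $p_c$ as $h\mu_c$. Then

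$$y=\sum_c\mu_cv_c,\qquad\sum_c\mu_ca_c=0.\tag{5.1}$$

The weight of $p_0$ is $h(1+\sum_c\mu_c(\beta_c-1))$. It is positive whenever $\mu\ge0$ and $\sum_c\mu_c\le1/4$.

For $\alpha=(0,0,hz)$, we have $(x+\alpha,p_0-p_c)=h\,c(y,z)$. Thus $\alpha$ is a multiplier exactly when all cuts of $Q$ vanish at $(y,z)$. In that case,

$$\ell(p_c)=h\,c(y,z),\qquad\|x\|^2=h=\frac1{1+\|y\|^2}.\tag{5.2}$$

### 5.2. The Run

Assume first that $k\ge2$. A *state of round $j$* consists of $p_0$, the cuts $R(j',1,0)$ for $j'<j$, and a *chain* of length $d\le k-1$. For $d=0$ the chain is empty. Otherwise it is

$$R(j,b_1,\gamma_1),\ L(b_1,b_2,\gamma_2),\ \dots,\ L(b_{d-1},b_d,\gamma_d),\ E(b_d),$$

with distinct indices $b_i$ and positive parameters $\gamma_i$. The *end cut* $E$ is $E_1$ if $d<k-1$, and $E_0$ if $d=k-1$. Put $g_{d+1}=\theta$ if $d<k-1$, and $g_{d+1}=0$ if $d=k-1$. Define

$$g_i=\gamma_i(1+g_{i+1})\qquad(1\le i\le d).$$

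Each round starts with an empty chain. At a state, choose an index $i\le d+1$ maximizing $g_i$ and make the following move.

- If $i=1$ and $g_1\le3\theta/4$, replace the chain by $R(j,1,0)$. This *closing move* ends the round.
- Otherwise make a *move of level $i$*. Choose $f\notin\{b_1,\dots,b_d\}$ and keep the first $i-1$ cuts. Complete them to a chain of length $i$ with $b_i=f$ and $\gamma_i=g_i/(1+2\theta)$.

A move of level $k$ never occurs, since $g_k=0<g_1$ when $d=k-1$.

**Lemma 5.1:** *At every state, all $g_i$ are at most $\theta$ and $g_1>2\theta/3$. If $d\ge1$, then $g_1<\theta$. Each round is finite and has at least $(c/\theta)^{k-1}$ moves, where $c>0$ depends only on $k$.*

(Proof) A move of level $i$ multiplies $g_i$ by at most $(1+\theta)/(1+2\theta)$ and decreases $g_1,\dots,g_{i-1}$. If $i<k-1$, it sets $g_{i+1}=\theta$. Until the next move of level at most $i$, the number $g_i$ remains at least $\gamma_i$, which is its former value divided by $1+2\theta$.

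In particular, $g_1>3\theta/(4+8\theta)>2\theta/3$. A move of level $i$ requires $g_i\ge g_1$, so only finitely many occur before a move of smaller level. Finiteness follows by induction on $i$.

Put $c_i=3/4+(i-1)/(4k)$. Call a move of level $i$ *counted* if it starts with $c_i\theta<g_i\le c_{i+1}\theta$. When $g_i$ falls from $\theta$ to at most $c_i\theta$, the bound $1+2\theta$ on successive ratios forces at least $c/\theta$ counted moves of level $i$. This happens at level $1$ in every round.

Now consider a counted move of level $i<k-1$. Since $g_i<\theta$, the preceding move of level at most $i$ had level exactly $i$, and it set $g_{i+1}=\theta$. At present, $g_{i+1}\le g_i\le c_{i+1}\theta$. Hence at least $c/\theta$ counted moves of level $i+1$ lie between these two moves. The bound follows. □

**Lemma 5.2:** *Starting from $\{p_0\}$ and with suitable tie-breaking, the algorithm visits these states as its successive corrals.*

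(Proof) The cuts of a state vanish at

$$y=(\theta,\dots,\theta,\theta-g_1,0,\dots,0),\qquad z_{b_i}=1+g_{i+1}\quad(1\le i\le d),$$

where $\theta-g_1$ is in position $j$.

By (5.1), the first cut of a nonempty chain has $\mu=\theta-g_1>0$. The coefficient of the $(i+1)$st cut is $\gamma_i$ times that of the $i$th, or half of this for $E_1$. The cuts $R(j',1,0)$ have coefficients in $[\theta,2\theta]$. The sum of all coefficients is at most $1/4$, so all weights are positive.

At least one coordinate of $z$ is unused. The corral is therefore degenerate, and the shortest multiplier sets the unused coordinates to zero.

Cuts $R(j',\cdot,\cdot)$ with $j'>j$ have value at most $\theta-g_1/2<g_1$. Inspection of the other cuts shows that the largest value is $\max_ig_i$. It is attained by the first new cut of the prescribed move, which we insert.

In a move of level $i$, the enlarged set still has a multiplier, now with $z_f=1+2\theta$. Step D.2 of Procedure Degenerate keeps the new point, because a single new point with $\ell>0$ receives a positive coefficient. The largest cut value is now $2\theta$, attained by both $E_0(f)$ and $E_1(f)$. We insert the prescribed end cut. In a closing move there is only the first insertion.

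In either case, the enlarged set has no multiplier at the current point $x$. So the minimum-norm point $\bar x$ of its affine hull in $V$ satisfies $\|\bar x\|<\|x\|$. The last function $\ell$ used has $\ell(\bar x)>0$, and thus the last inserted point has positive weight in $\bar x$. If two points were inserted, coordinate $f$ of the constraint shows that both have positive weight. By [5, Lemma 4.9], the procedure passes to the minor cycles when $\bar x\ne x$ and the added points have nonnegative weights in $\bar x$.

If $d=0$, then $\bar x$ is the point of the next state, and its weights are positive.

If $d\ge1$, the old and new cuts cannot vanish together, since they prescribe different values of $g_i$. A nonzero $\bar x$ would have a multiplier and first coordinate $\|\bar x\|^2>0$. Hence $\bar x=\mathbf 0$.

Along the segment toward $\mathbf 0$, the vector $y$ is constant. By (5.1), so are the coefficients $\mu$ of the cuts that the move keeps. The coefficient of the first new cut increases without bound. A fixed positive combination of it and the coefficient of the old $i$th cut stays constant.

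The coefficients of the old cuts from position $i$ onward are proportional. They therefore vanish together, before any other weight vanishes, and exactly these points are deleted. The next affine minimizer has positive weights and gives the next state. □

For $k=1$, let each round consist of a closing move from the empty chain. The case $d=0$ of the same proof applies.

**Lemma 5.3:** *After duplicating points and adding coordinates to $V$, an arbitrarily small perturbation makes each prescribed point the unique maximizer, without changing the run.*

(Proof) Use a separate copy for each insertion $u=1,2,\dots$. Add orthonormal directions $e_0,e_1,\dots$ to $V$, and add $\eta_0e_0$ to $p_0$. To the point of insertion $u$, add $\eta_u(e_u-e_{u'})$. Here $u'$ is the last insertion of the preceding cycle, or $0$ in the first cycle. We choose $0<\eta_0\ll\eta_1\ll\dots\ll1$.

The projections onto $V^\perp$ are unchanged. Hence the weights of the affine minimizers and the shortest multipliers depend smoothly on the Gram matrices. The strict inequalities in Lemma 5.2 persist, as does the proportionality of the weights that vanish together.

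At insertion $u$, the current point has component $w\eta_{u'}$ along $e_{u'}$, where $w$ is bounded away from zero. The value of $\ell$ at the prescribed point changes by $w\eta_{u'}\eta_u+O(\eta_{u-1}^2)$. At every other point it changes by $O(\eta_{u-1}^2)$, except for an end cut to be inserted next in the same cycle. That cut has a negative value, since $z_f=0$.

Choosing $\eta_u\gg\eta_{u-1}^2/\eta_{u'}$ for each $u$ proves the claim. These conditions are preserved when all the $\eta_u$ are scaled down together. □

**Theorem 5.4:** *For every $k\ge1$ there is $c_k>0$ with the following property. For all sufficiently small $\varepsilon$, there are an instance satisfying* (A) *with $\rho=1/(4\sqrt k)$ and a one-point initial corral from which the error exceeds $\varepsilon$ for at least $c_k\varepsilon^{-k}$ cycles. The corrals are degenerate. One may require either that $n=k+O(1/\varepsilon)$, with suitable tie-breaking, or that every maximizer of $\ell$ in these cycles be unique.*

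(Proof) During the first $J/2$ rounds we have $\|y\|^2\le J\theta^2/2$. After all $J$ rounds we have $\|y\|^2=J\theta^2$. By (5.2), the error in the first $J/2$ rounds exceeds $J\theta^2/4\ge\theta/50$.

For the scaled instance $P/4$, the error exceeds $\theta/800$. Take $\theta=800\varepsilon$. By Lemmas 5.1 and 5.2, these rounds contain at least $(J/2)(c/\theta)^{k-1}\ge c_k\varepsilon^{-k}$ cycles. Lemma 5.3 gives the version without ties. □
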